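# A SHORT PROOF OF THE NEAR-OPTIMALITY OF BIVARIATE HARD THRESHOLDING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the risk bounds of Fryzlewicz (2007) for the wavelet estimators BABTE and BITUP, under i.i.d. Gaussian noise of known variance. The main step is one application of the Cauchy–Schwarz inequality, which uses only the symmetry of the region where a coefficient is set to zero. Over Besov balls $b^\nu_{p,q}$ with $\nu>(1/p-1/2)_+$, we obtain the rate $(\log n/n)^{2\nu/(2\nu+1)}$. This covers the original range $\nu>1/p$ and lowers the original factor $(\log n)^{3/2}$. As in the original theorems, we treat the decimated algorithms, with fixed shifts in BITUP, and with a correlation cap below one and the Besov condition in both bases in BABTE. For BITUP, the new rate is exact.

*Key words and phrases:* Besov ball, Gaussian shift inequality, hard thresholding, oracle inequality, universal threshold, wavelet shrinkage.

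## 1. Introduction

Consider the recovery of a function $f$ on $[0,1]$ from the data

$$X_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $n=2^J\ge2$ and the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$, with $\sigma$ known. An orthonormal Discrete Wavelet Transform (DWT) turns (1.1) into independent observations $Y_{j,k}\sim N(d_{j,k},\sigma^2)$. These comprise one smooth coefficient, indexed by $(-1,1)$, and $n-1$ detail coefficients, indexed by $0\le j<J$ and $1\le k\le2^j$. If $\hat f$ is the inverse DWT of an array $\hat d_{j,k}$ which retains the smooth coefficient, then by orthonormality

$$\mathrm{MSE}(f,\hat f):=\frac1n\sum_{i=1}^nE\{\hat f(i/n)-f(i/n)\}^2=\frac{\sigma^2}{n}+\frac1n\sum_{j=0}^{J-1}\sum_{k=1}^{2^j}E(\hat d_{j,k}-d_{j,k})^2. \tag{1.2}$$

Fryzlewicz (2007) proposed to keep or discard each $Y_{j,k}$ according to a chi-squared statistic formed from it and a companion variable. In his BABTE algorithm the companion comes from a second wavelet basis, and in BITUP it comes from the next coarser scale. His Theorems 4.1 and 5.2 show that both algorithms come within a factor $(\log n)^{3/2}$ of the minimax rate $n^{-2\nu/(2\nu+1)}$ over Besov balls with $\nu>1/p$.

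The original proof has four stages. The bivariate risk is first bounded by integrating over discs and annular sectors, in two cases. The resulting bounds are compared with a univariate risk through four ratio estimates. The hard thresholding oracle inequality of Donoho and Johnstone (1994) is then applied. Finally, the summation over coefficients is referred to Johnstone and Silverman (1997).

Other techniques are available for rules that pool coefficients. Cai (1999) derived oracle inequalities for James–Stein blocks, whose shrinkage function, unlike the present one, is continuous. Olhede (2006) computed risks of hard thresholding with several companions, for particular image structures. A widely used elementary method splits the risk according to whether the noise exceeds a fraction $\alpha<1$ of the threshold. Examples are Autin (2008), for tree rules with a large threshold constant, and Klopp and Noskov (2026, Lemma C.1), for block soft thresholding. At the bivariate universal threshold, the exceptional event has probability $n^{-\alpha^2}$. That method can therefore give Besov rates once $\alpha$ is tuned to $\nu$, but it does not give the remainder of order $(\log n)/n$ in the oracle inequality.

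In this paper, we replace the first three stages of the original proof by a symmetry argument of a few lines. It needs no case distinction on the mean, no tail approximation, no differentiation of the risk and no prior result on thresholding. We also write out the fourth stage, which amounts to two geometric series.

The ingredients have precedents. Bounding a thresholding risk by its value at zero plus a multiple of the squared mean goes back to Donoho and Johnstone (1994). The summation over scales is standard; see Johnstone and Silverman (1997). The symmetry argument is a weighted version of the classical Gaussian shift inequality for symmetric sets, often credited to Borell (1977); see Li and Shao (2001). Our contribution is to apply that argument directly to the thresholding risk, a use of it which we have not seen elsewhere.

Section 2 sets out the notation and the idea. Section 3 gives the generic risk bounds, and Sections 4 and 5 apply them to BABTE and BITUP. All proofs are in the Appendix.

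## 2. Motivation and preliminaries

We fix one coefficient and suppress its indices. Let $V=(Y,Z)^T$ be normal, with

$$E(V)=\underline d=(d,d')^T,\qquad \mathrm{Var}(V)=\Sigma=\sigma^2\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad|\rho|<1.$$

For a threshold $t>0$, the univariate and bivariate estimators of $d$ are

$$\hat d^U(t)=Y\,I(Y^2>t^2\sigma^2),\qquad \hat d^B(t)=Y\,I(V^T\Sigma^{-1}V>t^2).$$

Their mean-square risks are denoted by $R^U_{d,\sigma}(t)$ and $R^B_{\underline d,\Sigma}(t)$. The variable $U=(Z-\rho Y)/(1-\rho^2)^{1/2}$ is independent of $Y$, has variance $\sigma^2$, and satisfies

$$V^T\Sigma^{-1}V=(Y^2+U^2)/\sigma^2. \tag{2.1}$$

Both estimators return zero when the data fall in a set $K$ with $K=-K$, and return $Y$ otherwise. The risk of such a rule is $\sigma^2$, plus a squared bias of at most $d^2$, minus the part of the noise variance that is removed on $K$. We therefore need to know that a small shift of the mean cannot much reduce the variance removed.

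For probabilities, the corresponding fact is the shift inequality $P(\xi+h\in K)\ge e^{-|h|^2/2}P(\xi\in K)$, where $\xi$ is a standard normal vector. It is proved by pairing $h$ with $-h$. The same pairing works for the variance, because $(y-d)(y+d)=y^2-d^2$ has no term linear in $d$.

**Besov balls.** For $0<p,q\le\infty$ and $C>0$, put $s=\nu+1/2-1/p$ and $\|d_j\|_p=n^{-1/2}(\sum_k|d_{j,k}|^p)^{1/p}$. The ball $b^\nu_{p,q}(C)$ consists of the arrays with $\sum_{j\ge0}2^{jsq}\|d_j\|_p^q\le C^q$. Sums are replaced by suprema when $p$ or $q$ is infinite. We assume throughout that

$$\nu>(1/p-1/2)_+, \tag{2.2}$$

which holds whenever $\nu>1/p$. We write

$$r=\frac{2\nu}{2\nu+1},\qquad t_n=(2\log n)^{1/2},\qquad \lambda=(1+t_n)\sigma,$$

$$\beta=\min(p,2)\Big(\nu+\frac12\Big)-1,\qquad c=2+\frac1{1-2^{-\beta}}.$$

Condition (2.2) says exactly that $\beta>0$.

## 3. Generic risk properties

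### 3.1. Upper bound for symmetric rules

Our basic inequality holds in any dimension, so it covers $\hat d^U$ and $\hat d^B$ together.

**Proposition 3.1.** *Let $V\sim N_m(\underline d,\Sigma)$, with $\Sigma$ positive definite, and let its first coordinate $Y$ have mean $d$ and variance $\sigma^2$. Let $K=-K$ be a Borel subset of $\mathbb R^m$ on which the first coordinate satisfies $|y|\le t\sigma$. Put*

$$R(\underline d)=E\{Y\,I(V\notin K)-d\}^2,\qquad \delta^2=\sigma^2\,\underline d^T\Sigma^{-1}\underline d .$$

*Then*

$$R(\underline d)\le\min\Big\{R(\underline0)+2d^2+\frac{\delta^2}2,\ (1+t)^2\sigma^2\Big\}.$$

It remains only to compute $R(\underline 0)$, which for the bivariate rule is an exponential integral.

**Corollary 3.1.** *In the setting of Section 2, let $|\rho|\le\bar\rho<1$ and $\kappa=5/\{2(1-\bar\rho)\}$. For $n\ge2$,*

$$R^B_{\underline d,\Sigma}(t_n)\le\frac{\sigma^2(1+\log n)}n+\min(\kappa d^2,\lambda^2)+\min(\kappa d'^2,\lambda^2). \tag{3.1}$$

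*The same bound holds for $R^U_{d,\sigma}(t_n)$, with the last term omitted.*

Take $\bar\rho=|\rho|$, and note that $(1+t_n)^2\ge\max(5/2,\,2+\log n)$. Then (3.1) gives

$$R^B_{\underline d,\Sigma}(t_n)\le\frac{(1+t_n)^2}{1-|\rho|}\Big\{\frac{\sigma^2}n+\min(d^2,\sigma^2)+\min(d'^2,\sigma^2)\Big\}.$$

This is the oracle inequality of Fryzlewicz (2007, Corollary 3.1), with a quadratic in $(\log n)^{1/2}$ in place of a cubic.

The following deterministic lemma sums the terms in (3.1).

**Lemma 3.1.** *Assume (2.2). If $(d_{j,k})\in b^\nu_{p,q}(C)$ and $\kappa>0$, then*

$$\sum_{j=0}^{J-1}\sum_{k=1}^{2^j}\min(\kappa d_{j,k}^2,\lambda^2)\le c\,(\kappa nC^2)^{1-r}\lambda^{2r}.$$

### 3.2. Relation to the univariate risk

Propositions 3.1 and 3.2 of Fryzlewicz (2007) combine to give

$$R^B_{\underline d,\Sigma}(t)\le\max\big\{(2\pi)^{1/2}+(\pi/2)^{1/2}t,\ (2\pi)^{1/2}t\big\}\,R^U_{\delta,\sigma}(t).$$

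Our proofs of the theorems do not use this comparison. As it is of independent interest, we record that it too has a short proof, with a smaller factor.

**Proposition 3.2.** *In the setting of Section 2, let $\delta=\sigma(\underline d^T\Sigma^{-1}\underline d)^{1/2}$. For every $t>0$,*

$$R^B_{\underline d,\Sigma}(t)\le\{2+(\pi/2)^{1/2}t\}\,R^U_{\delta,\sigma}(t).$$

## 4. Algorithm I: Averaging over two bases

BABTE uses two orthonormal DWTs, with empirical coefficients $Y^{(l)}_{j,k}$ and means $d^{(l)}_{j,k}$, for $l=1,2$. Let $\rho_j$ be the correlation between $Y^{(1)}_{j,k}$ and $Y^{(2)}_{j,k}$, and fix $\bar\rho\in(0,1)$. The steps are as follows.

1. If $|\rho_j|\le\bar\rho$, estimate $d^{(l)}_{j,k}$ by $\hat d^B(t_n)$, with $Y=Y^{(l)}_{j,k}$, $Z=Y^{(3-l)}_{j,k}$ and $\rho=\rho_j$.
2. If $|\rho_j|>\bar\rho$, estimate it by $\hat d^U(t_n)$, with $Y=Y^{(l)}_{j,k}$.
3. Retain the smooth coefficients, invert the two DWTs to obtain $\hat f^{(1)}$ and $\hat f^{(2)}$, and set $\hat f=(\hat f^{(1)}+\hat f^{(2)})/2$.

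### 4.1. Risk of BABTE over Besov balls

**Theorem 4.1.** *Let $0<p,q\le\infty$ and assume (2.2). If both arrays $(d^{(1)}_{j,k})$ and $(d^{(2)}_{j,k})$ lie in $b^\nu_{p,q}(C)$, then each of $\hat f^{(1)}$, $\hat f^{(2)}$ and $\hat f$ has MSE at most*

$$\frac{\sigma^2(2+\log n)}n+2c\Big\{\frac{5C^2}{2(1-\bar\rho)}\Big\}^{1-r}\Big(\frac{\lambda^2}n\Big)^r. \tag{4.1}$$

For fixed parameters, (4.1) is $O\{(\log n/n)^r\}$. To recover Theorem 4.1 of Fryzlewicz (2007), use $2+\log n\le(1+t_n)^2$ to bound (4.1) by

$$C_0\,C^{\frac2{2\nu+1}}\,(1-\bar\rho)^{-1}(1+t_n)^2\,n^{-\frac{2\nu}{2\nu+1}},\qquad C_0=\sigma^{2r}\Big\{8c+\Big(\frac{\sigma^2}{nC^2}\Big)^{1-r}\Big\}. \tag{4.2}$$

The second term in braces is at most $(\sigma/C)^{2(1-r)}$ for every $n$, and at most one when $nC^2\ge\sigma^2$. Some dependence of $C_0$ on $C$, or some restriction on $n$, is unavoidable, since the smooth coefficient contributes $\sigma^2/n$ however small $C$ is.

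**Boundary effects.** The original algorithm computes $\rho_j$ as the inner product of two discrete wavelet vectors. For a periodic DWT, this may differ from the true correlation at the scales $j<j_0$ where those vectors wrap around. Here $j_0$ depends only on the filters. The second bound in Proposition 3.1 uses only that a discarded $Y$ satisfies $|Y|\le t\sigma$, and (2.1) ensures this whatever value in $(-1,1)$ is used for $\rho$. Such a discrepancy therefore adds at most $2^{j_0}\lambda^2/n$ to (4.1), and affects (4.2) only through $C_0$.

## 5. Algorithm II: Pairing with parent coefficients

BITUP uses one orthonormal DWT and integer shifts $\Delta_1,\dots,\Delta_{J-1}$. The steps are as follows.

1. For $j\ge1$, estimate $d_{j,k}$ by $\hat d^B(t_n)$, with $Y=Y_{j,k}$, $Z=Y_{j-1,\lceil k/2\rceil+\Delta_j}$ and $\rho=0$. The location index of $Z$ is read modulo $2^{j-1}$.
2. Estimate $d_{0,1}$ by $\hat d^U(t_n)$.
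3. Retain the smooth coefficient, and invert the DWT to obtain $\hat f$.

### 5.1. Risk of BITUP over Besov balls

**Theorem 5.1.** *Let $0<p,q\le\infty$ and assume (2.2). For any deterministic shifts,*

$$\sup_{(d_{j,k})\in b^\nu_{p,q}(C)}\mathrm{MSE}(f,\hat f)\le\frac{\sigma^2(2+\log n)}n+3c\Big(\frac{5C^2}2\Big)^{1-r}\Big(\frac{\lambda^2}n\Big)^r. \tag{5.1}$$

The right-hand side is at most (4.2) with $\bar\rho=0$, so this contains Theorem 5.2 of Fryzlewicz (2007). The shorter proof also loses nothing in the rate.

**Proposition 5.1.** *Fix $\nu,p,q,C$ and $\sigma$, with (2.2) in force. For all large $n$ and any deterministic shifts, the supremum in (5.1) is at least a positive constant times $(\log n/n)^r$.*

### 5.2. Shifts chosen from the data

Fryzlewicz (2007, Section 5.3) also suggests selecting each $\Delta_j$ from $\{-M,\dots,M\}$ using the data. For any such selection, the squared error of each coefficient is at most the sum of its squared errors under the $2M+1$ constant shifts. Hence (5.1) remains valid with its right-hand side multiplied by $2M+1$.

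## Appendix 1. Proofs

**Proof of Proposition 3.1.** The estimator differs from $Y$ by at most $t\sigma$, so Minkowski's inequality gives $R(\underline d)^{1/2}\le\sigma+t\sigma$.

For the other bound, let $\varphi$ be the $N_m(\underline0,\Sigma)$ density, and let $y$ denote the first coordinate of $v$. Then

$$R(\underline d)=\sigma^2-G(\underline d)+d^2P(V\in K),\qquad\text{where}\quad G(\underline d)=\int_K(y-d)^2\varphi(v-\underline d)\,dv.$$

Since $K=-K$, we have $G(\underline d)=G(-\underline d)$. Also, $\varphi(v-\underline d)\varphi(v+\underline d)=a^2\varphi(v)^2$, where $a=\exp\{-\delta^2/(2\sigma^2)\}$. By the Cauchy–Schwarz inequality,

$$G(\underline d)=\{G(\underline d)G(-\underline d)\}^{1/2}\ge a\int_K(y^2-d^2)\varphi(v)\,dv\ge aG(\underline0)-d^2\ge G(\underline0)-\frac{\delta^2}2-d^2.$$

The last step uses $1-a\le\delta^2/(2\sigma^2)$ and $G(\underline0)\le\sigma^2$. As $R(\underline0)=\sigma^2-G(\underline0)$, we obtain $R(\underline d)\le R(\underline0)+2d^2+\delta^2/2$. ∎

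**Proof of Corollary 3.1.** Put $Q=V^T\Sigma^{-1}V$. By (2.1), the set $K=\{v:v^T\Sigma^{-1}v\le t^2\}$ meets the conditions of Proposition 3.1. When $\underline d=\underline0$, the variables $Y$ and $U$ are i.i.d. $N(0,\sigma^2)$, and $Q/2$ is standard exponential. Thus

$$R(\underline0)=E\{Y^2I(Q>t^2)\}=\sigma^2E\Big\{\frac Q2\,I(Q>t^2)\Big\}=\sigma^2\Big(1+\frac{t^2}2\Big)e^{-t^2/2}. \tag{A.1}$$

At $t=t_n$, this equals $\sigma^2(1+\log n)/n$.

Identity (2.1), evaluated at $\underline d$, gives $d^2\le\delta^2$. The least eigenvalue of $\Sigma/\sigma^2$ is $1-|\rho|$, so

$$2d^2+\delta^2/2\le5\delta^2/2\le\kappa(d^2+d'^2).$$

Now (3.1) follows from Proposition 3.1 and the subadditivity of $x\mapsto\min(x,\lambda^2)$ on $[0,\infty)$.

For $\hat d^U$, apply Proposition 3.1 with $m=1$, so that $\delta^2=d^2$. Its risk at zero is at most (A.1), because $Y^2>t^2\sigma^2$ implies $Q>t^2$. ∎

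**Proof of Lemma 3.1.** By rescaling the array and $C$, we may take $\kappa=1$. Put $u=\min(p,2)$ and $D=(nC^2/\lambda^2)^{1-r}$. The power mean inequality and the bound $\|d_j\|_p\le C2^{-js}$ give

$$\Big(2^{-j}\sum_k|d_{j,k}|^u\Big)^{1/u}\le n^{1/2}2^{-j/p}\|d_j\|_p\le Cn^{1/2}2^{-j(\nu+1/2)}=\lambda(D/2^j)^{\nu+1/2}.$$

Since $\min(x^2,\lambda^2)\le\lambda^2\min(1,|x/\lambda|^u)$ and $u(\nu+1/2)=1+\beta$, it follows that

$$\sum_k\min(d_{j,k}^2,\lambda^2)\le\lambda^2\min\{2^j,\ D(D/2^j)^\beta\}.$$

The terms $2^j$ with $2^j\le D$ sum to at most $2D$. The terms $D(D/2^j)^\beta$ with $2^j>D$ sum to at most $D/(1-2^{-\beta})$. The total is therefore at most $c\lambda^2D=c(nC^2)^{1-r}\lambda^{2r}$. ∎

**Proof of Theorem 4.1.** Fix $l$. At every scale, whichever rule is used, the risk of $\hat d^{(l)}_{j,k}$ obeys (3.1) with $(d,d')=(d^{(l)}_{j,k},d^{(3-l)}_{j,k})$. Sum over the $n-1$ detail coefficients, and apply Lemma 3.1 to each of the two arrays. By (1.2),

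$$n\,\mathrm{MSE}(f,\hat f^{(l)})\le\sigma^2+\sigma^2(1+\log n)+2c(\kappa nC^2)^{1-r}\lambda^{2r},$$

which is (4.1). The bound for $\hat f$ follows by convexity. ∎

**Proof of Theorem 5.1.** Apply Corollary 3.1 with $\bar\rho=0$, so that $\kappa=5/2$. Each detail coefficient occurs once in the role of $d$, and at most twice in the role of $d'$. By (1.2) and Lemma 3.1,

$$n\,\mathrm{MSE}(f,\hat f)\le\sigma^2+\sigma^2(1+\log n)+3c(\kappa nC^2)^{1-r}\lambda^{2r},$$

which is (5.1). ∎

This completes the proofs of the two theorems. The remaining two proofs concern the supplementary results.

**Proof of Proposition 3.2.** By scaling, take $\sigma=1$. Write $(Y,U)^T=\delta e+\xi$, where $e$ is a unit vector and $\xi$ is standard bivariate normal. Put $\eta=e^T\xi\sim N(0,1)$. Then

$$R^B_{\underline d,\Sigma}(t)=d^2P(|\delta e+\xi|\le t)+E\{\xi_1^2\,I(|\delta e+\xi|>t)\},$$

$$R^U_{\delta,1}(t)=\delta^2P(|\delta+\eta|\le t)+E\{\eta^2\,I(|\delta+\eta|>t)\}.$$

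The first term of $R^B$ is at most that of $R^U$, since $d^2\le\delta^2$ and $|\delta+\eta|\le|\delta e+\xi|$.

Let $x=(t-\delta)_+$, and let $\phi$ be the standard normal density. By the computation in (A.1), the second term of $R^B$ is at most

$$E\{\xi_1^2I(|\xi|\ge x)\}=(\pi/2)^{1/2}(2+x^2)\phi(x).$$

The second term of $R^U$ is at least

$$\int_x^\infty z^2\phi(z)\,dz=\phi(x)\int_0^\infty(x^2+w^2)^{1/2}\,we^{-w^2/2}\,dw\ge\phi(x)\max\{x,(\pi/2)^{1/2}\},$$

where we substituted $z^2=x^2+w^2$. The ratio of these two bounds is at most $2+(\pi/2)^{1/2}x$, and $x\le t$. ∎

**Proof of Proposition 5.1.** Put $\tau=t_n\sigma/2$ and $D=(nC^2/\tau^2)^{1-r}$. For large $n$, there is a scale $j\in\{1,\dots,J-1\}$ with $D/2<2^j\le D$. Set $d_{j,k}=\tau$ for every $k$ at this scale, and set all other coefficients to zero. This array lies in $b^\nu_{p,q}(C)$, because $2^{js}\|d_j\|_p=2^{j(\nu+1/2)}n^{-1/2}\tau\le C$.

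The coefficient $Y_{j,k}$ is discarded whenever the noise in the pair formed by it and its companion has Euclidean norm at most $\tau$. This event has probability $1-e^{-t_n^2/8}=1-n^{-1/4}$. Hence

$$\mathrm{MSE}(f,\hat f)\ge\frac{D\tau^2}{2n}(1-n^{-1/4})=\frac{1-n^{-1/4}}2\,C^{2(1-r)}\Big(\frac{\sigma^2\log n}{2n}\Big)^r.\qquad∎$$
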